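\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problemstatement}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithmdefinition}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ttl}[1]{\textup{\textbf{(#1).}}}

\begin{document}

\title{The broadcast complexity of\\ event-triggered distributed linear programming}
\author{Claude}
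\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents, each holding one column and one cost of a linear program with $m$ equality constraints, and ask how many of them must transmit in order to solve it exactly. Broadcasts are heard by everyone, local computation is free, and timing and silence may carry information. We prove that every protocol, randomized or not, needs $\Omega(m^2)$ distinct agents to transmit on some programs with $n\le m^6$, even when only the costs are private. A version of Clarkson's algorithm matches this bound up to a factor $\log^2 n$. We then show that a small change of the right-hand side removes the obstruction. For programs with entries in $[-1,1]$ and variables in the unit simplex, we design a randomized trigger whose output is exactly optimal for a right-hand side within $\varepsilon$ of the given one. The expected number of agents that ever transmit is $O(m\lambda\log^4(n\lambda))$, with $\lambda=\log(n/\varepsilon)$, whatever the costs. For totally unimodular matrices and integer right-hand sides, the original program is solved exactly. In particular, an $N\times N$ assignment problem with real costs is solved with an expected $O(N\log^5N)$ of its $N^2$ agents transmitting, which is optimal up to the logarithmic factor.
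\end{abstract}

\section{Introduction}

An event-triggered agent transmits only when a test on its own information says that it should. The purpose is to save communication, and linear programming is a natural place to measure how large the saving can be. In a program with $n$ variables and $m$ equality constraints, some solution uses at most $m$ variables. If each variable belongs to an agent and $n\gg m$, almost all agents are irrelevant to the answer, and an ideal trigger would keep them silent. The difficulty is that no agent knows at the outset whether it is relevant. In this paper we determine, up to logarithmic factors, how many agents have to transmit in the worst case. We also show that the ideal count $m$ is nearly attained for assignment and uncapacitated network flow problems with small integer supplies, no matter how close the competing solutions are in cost.

\emph{Literature review.} Our starting point is the work of Richert and Cort\'es~\cite{RC}, who solve linear programs with one variable per agent by event-triggered saddle-point dynamics. They prove asymptotic convergence of persistently flowing executions, but do not bound the number of broadcasts. See~\cite{HJT} for event-triggered control in general and~\cite{KTCF} for the information carried by event times. In the distributed algorithms of~\cite{NB,BNBA}, agents exchange constraints or columns instead of states.

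Two classical methods limit the number of columns that must be disclosed. Clarkson's reweighting method~\cite{Cl} is exact and needs no condition number, but it uses samples of quadratic size in $m$. Cutting-plane methods~\cite{TKE,Va} use about $m$ columns per digit of accuracy, so exactness costs more when solutions are nearly tied. On this basis, Blikstad et al.~\cite{BBEMN} solve bipartite matching and transshipment with nearly linear communication when the costs are polynomially bounded integers; see also~\cite{CJSY}. Dadush, V\'egh, and Zambelli~\cite{DVZ} find exact solutions with $O(m^2\log(m/\delta))$ separation queries, where the condition number $\delta$ depends, in our notation, on both the columns and the costs.

The known lower bounds concern other models. Those for separation oracles~\cite{NY} let an adversary choose the violated constraint, whereas a trigger lets the designer choose it. Those in~\cite{VWW,GLPSWY,AKZ} count bits, and do not restrict messages that are real numbers. For two parties that exchange whole data points, the lower bound of~\cite{KLMY} is nearly linear in the dimension. We know of no earlier superlinear lower bound, valid for all triggers, on the number of agents that transmit.

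\emph{Statement of contributions.} Our first contribution, Theorem~\ref{th:lower}, is that exact linear programming requires $\Omega(m^2)$ transmitting agents when each agent holds one column. The bound holds for polynomially many agents, a public constraint matrix and right-hand side, arbitrary real messages, and exact timing. It therefore applies to neighbor-to-neighbor algorithms as well. Together with a variant of Clarkson's method, it shows that the worst-case complexity is $m^2$ up to a factor $\log^2n$. The hard programs have $\Theta(m)$ stages that reuse the same $\Theta(m)$ dual variables at finer and finer scales. Each stage contributes three constraints to the optimality certificate, but finding them takes $\Omega(m)$ broadcasts. The construction builds on pointer chasing~\cite{NW} and on the nested scales of~\cite{NY}. Its new element is a hidden offset, which prevents an agent in a late stage from recognizing that it matters.

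Our second contribution, Theorem~\ref{th:upper}, is a randomized protocol for normalized programs whose expected number of broadcasts is nearly linear in $m$ and does not depend on the costs. Its output is exactly optimal for a right-hand side within $\varepsilon$ of the given one, and the bound is nearly linear in $\log(1/\varepsilon)$. The output solves the original program when $\varepsilon$ is below a margin that depends only on the constraints. For totally unimodular matrices and polynomially bounded integer right-hand sides, this gives an exact solution with $O(m\log^5n)$ expected broadcasts (Corollary~\ref{cor:TU}). To our knowledge, no nearly linear bound for real costs was known, even for assignment. The protocol follows a central path on which most agents have weight exactly zero. The path is related to inscribed ellipsoids~\cite{TKE} and to the weighted path of Lee and Sidford~\cite{LS}. We also borrow exponential shifts from~\cite{KV,MPX} and random perturbation of the data from smoothed analysis~\cite{ST}. Both of our protocols assume a common broadcast medium and exact local computation, and we do not bound their running time.

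\emph{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} describes the model. Section~\ref{sec:worst} determines the worst-case complexity. Section~\ref{sec:path} constructs the central path, and Section~\ref{sec:design} derives the trigger and counts its broadcasts. Section~\ref{sec:assign} treats assignment and network flow, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

This section collects the notation and the standard facts that we use.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\co$ for the convex hull. For a positive definite matrix $Q$, let $\|a\|_Q=(a^\top Qa)^{1/2}$. The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ is the submatrix with columns in $S$. Constants implied by $O$ and $\Omega$ are absolute. We use the functions
\[
\omega(t)=t-1-\ln t,\qquad \psi(\ell)=\omega\big(e^{\max\{\ell,0\}}\big),\qquad
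D(\ell_1,\ell_0)=\psi(\ell_1)-\psi(\ell_0)-\psi'(\ell_0)(\ell_1-\ell_0).
\]
All three are nonnegative. The function $\psi$ is convex and continuously differentiable, with $\psi'(\ell)=\max\{e^\ell-1,0\}$. Lemma~\ref{lem:scalar} in the Appendix lists their other properties.

\subsection{Linear programming}
For $A\in\reals^{m\times n}$ with $n>m\ge1$, consider
\begin{equation}\label{eq:lp}
\min\ c^\top x\qquad\text{s.t.}\quad Ax=b,\quad x\ge0 .
\end{equation}
Its dual maximizes $b^\top z$ subject to $a_i^\top z\le c_i$ for $i\in[n]$. If either program has a solution, then both do, the optimal values agree, and~\eqref{eq:lp} has a solution with at most $m$ nonzero entries. Feasible points $x$ and $z$ are both optimal if and only if $a_i^\top z=c_i$ whenever $x_i>0$. The program \emph{restricted to $S$} has the additional constraints $x_i=0$ for $i\notin S$.

\section{Problem statement and network model}\label{sec:model}

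We assume that~\eqref{eq:lp} has a solution. All agents know $m$, $n$, and $b$, and they share a random seed. Agent $i$ also knows its \emph{datum} $(a_i,c_i)$. A \emph{transcript} is a list of agents together with their data.

\begin{definition}\ttl{Event-triggered protocol}\label{def:protocol}
A protocol assigns to each agent $i$ a waiting time $\tau_i\in[0,\infty]$ and an output $x_i$. Both are measurable functions of its datum, the transcript, and the seed. A run starts from the empty transcript. At each step, among the agents that are not in the transcript and have $\tau_i<\infty$, the one with the lexicographically smallest pair $(\tau_i,i)$ \emph{broadcasts}, meaning that it is appended to the transcript. The run ends when there is no such agent. The protocol \emph{solves}~\eqref{eq:lp} if the outputs on the final transcript form a solution.
\end{definition}

\begin{remark}\ttl{Generality of the model}\label{rem:general}
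Consider an algorithm in which agents send arbitrary messages over an arbitrary graph, at times of their choosing. Until a new agent transmits for the first time, every message and its timing are determined by the seed and the data of the agents that have already transmitted. The time at which a silent agent would first transmit is thus a function of its own datum and those data. Listing simultaneous transmissions one after another, we obtain a protocol whose number of broadcasts is the number of distinct agents that ever transmit. Lower bounds for Definition~\ref{def:protocol} therefore apply to such algorithms.
\end{remark}

\begin{problemstatement}\ttl{Broadcast complexity}\label{problem}
Determine the least expected number of broadcasts with which a protocol can solve~\eqref{eq:lp}.
\end{problemstatement}

\section{Worst-case broadcast complexity}\label{sec:worst}

Here we answer Problem~\ref{problem} for general programs. We construct a random family of programs, show that it is hard for every protocol, and then give a nearly matching protocol.

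\subsection{A family of hard programs}
Fix an integer $T\ge1$ and set
\[
W=65T,\qquad K=6400T^4,\qquad N=K^3,\qquad P=N^{T+1}.
\]
We describe the dual program. Its variables are $z_v$ for $v\in[W]$, and $\zeta_k,p_k,q_k$ for $k\in[T]$, so that $m=68T$. With the constants $p_0=q_0=1$, define the affine expressions
\[
u_{k,v}=N^{k-T}z_v+\zeta_k,\qquad R_{k,h}=3P\,(q_{k-1}-2hp_{k-1}+h^2).
\]
Each \emph{stage} $k\in[T]$ consists of $K$ \emph{clusters} $(k,h)$, and each cluster consists of $W$ \emph{sites} $(k,h,v)$. A site has three agents, with private integer \emph{labels} $X$, $Y$, and $Z$, respectively. Their constraints are
\begin{equation}\label{eq:hard}
\text{(a)}\ \ -u_{k,v}\le -X+R_{k,h},\qquad
\text{(b)}\ \ u_{k,v}-p_k\le Y+R_{k,h},\qquad
\text{(c)}\ \ u_{k,v}+q_k\le Z+R_{k,h}.
\end{equation}
The objective is to maximize $-p_T$. There are $n=3WKT\le m^6$ agents. The matrix $A$ and the vector $b$ are fixed, and the label and the cost of an agent determine each other.

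To define the labels, we draw the following quantities independently and uniformly:
\begin{itemize}
\item pointers $h_1,\dots,h_T\in[K]$, to which we add $h_0=1$;
\item a sequence of distinct indices $v_1,\dots,v_T\in[W]$;
\item digits $d_{k,v}\in\{0,\dots,N-1\}$ and offsets $o_k\in\{0,\dots,P-1\}$;
\item a \emph{decoy label} in $\{0,\dots,P-1\}$ for every agent.
\end{itemize}
Put $\theta_{0,v}=0$ and
\[
\theta_{k,v}=\begin{cases}N\theta_{k-1,v},& v\in\{v_1,\dots,v_{k-1}\},\\ N\theta_{k-1,v}+d_{k,v},&\text{otherwise.}\end{cases}
\]
We call $(k,h_{k-1})$ the \emph{live cluster} of stage $k$, and $(k,h_{k-1},v_k)$ its \emph{special site}. Agents outside the live clusters receive their decoy labels. With $\theta=\theta_{k,v}+o_k$, site $v$ of the live cluster of stage $k$ receives
\begin{equation}\label{eq:labels}
(X,Y,Z)=\begin{cases}(\theta,\ \theta,\ \theta+K^2+1),& v\ne v_k,\\ (\theta,\ \theta-h_k,\ \theta+h_k^2),& v=v_k.\end{cases}
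\end{equation}
The \emph{target} is the agent of type (b) in the special site of stage $T$. The next result shows that a solution identifies it.

\begin{lemma}\ttl{Solutions of the hard programs}\label{lem:hard}
For every draw, the primal program~\eqref{eq:lp} has a solution. In every solution, the target has $x_i=1$, and all other agents of type \textup{(b)} in stage $T$ have $x_i=0$.
\end{lemma}
\begin{proof}
Take any feasible point of~\eqref{eq:hard}. We show by induction that $R_{k,h_{k-1}}\le0$ and $p_k\ge h_k$ for all $k$. We have $R_{1,h_0}=0$. Suppose that $R_{k,h_{k-1}}\le0$. At the special site of stage $k$, adding (a) and (b) gives $p_k\ge h_k$, and adding (a) and (c) gives $q_k\le h_k^2$. Hence $q_k-2h_kp_k+h_k^2\le0$, which continues the induction. In particular $p_T\ge h_T$.

Now take $z_v=\theta_{T,v}$, $\zeta_k=o_k$, $p_k=h_k$, and $q_k=h_k^2$. Then $R_{k,h}=3P(h-h_{k-1})^2$. Moreover, $u_{k,v}-(\theta_{k,v}+o_k)$ lies in $[0,1)$, and it vanishes for $v=v_k$. By~\eqref{eq:labels}, all constraints of the live clusters hold, and (b) is strict except at the special sites. In the other clusters all constraints are strict, because $R_{k,h}\ge3P$, $0\le u_{k,v}<2P$, $q_k\le P$, and the labels lie in $[0,P)$. This point is therefore dual optimal.

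The variable $p_T$ occurs only in the constraints of type (b) in stage $T$. The corresponding row of $Ax=b$ says that the variables $x_i$ of these agents sum to one. Only the target's constraint is tight, so the claim follows from complementary slackness.
\end{proof}

\subsection{The lower bound}
The labels of a live cluster are strongly correlated, but the offset makes each of them, taken alone, nearly uniform. In the same way, the last digit hides which site is special from each agent taken alone. We now show that timing and silence cannot exploit these correlations.

Fix a protocol and its seed, and let $\bar t=\lfloor T^2/2\rfloor+1\le T^2$. Step $t$ of a run is \emph{$k$-early} if $t\le\bar t$ and no agent of the live cluster of stage $k$ broadcasts at steps $1,\dots,t-T$. This property is determined by $h_{k-1}$ and the first $t-1$ broadcasts. The $k$-early steps form an initial segment of the run, and at most $T$ of them are broadcasts from that cluster. We call stage $k$ \emph{bad} if, at some $k$-early step, the broadcasting agent belongs to the special site of stage $k$ or to the live cluster of a later stage.

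\begin{proposition}\ttl{A stage can rarely be skipped}\label{prop:stage}
Each stage is bad with probability at most $1/8$.
\end{proposition}
\begin{proof}
Fix $k$ and write ``early'' for ``$k$-early.'' Let $G_k$ be the special site of stage $k$, and for $j>k$ let $G_j$ be the live cluster of stage $j$. Define the \emph{base input} by changing the true labels on these groups only. The group $G_k$ receives the labels in the first line of~\eqref{eq:labels}, and each $G_j$ with $j>k$ receives its decoy labels. Let $\pi_j$ be the probability that a member of $G_j$ broadcasts at an early step of the run on the base input.

Condition on the base input, on $h_1,\dots,h_{k-1}$, and on $v_1,\dots,v_{k-1}$. This fixes the base run and its early steps. The index $v_k$ is still uniform on a set of at least $64T$ elements, and each of $h_k,\dots,h_{T-1}$ is still uniform on $[K]$. Hence
\begin{equation}\label{eq:pi}
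\pi_k\le\frac{T}{64T}=\frac1{64},\qquad \pi_j\le\frac{\bar t}{K}\le\frac{T^2}{K}\quad(j>k).
\end{equation}

Say that a label for agent $i$ \emph{interrupts} a run if, at some early step, agent $i$ with that label would have a finite waiting time and would precede the agent that broadcasts. At the step where the run ends, a finite waiting time is enough. Let $\mathcal R_j$ be the run on the base input in which the members of $G_j$ are forbidden to broadcast. This run does not depend on the labels of $G_j$. It agrees with the base run until a member of $G_j$ broadcasts in the latter. Consequently, for $i\in G_j$,
\begin{equation}\label{eq:interrupt}
\Prob(\text{the base label of $i$ interrupts }\mathcal R_j)\le\pi_j .
\end{equation}

We next replace the base label in~\eqref{eq:interrupt} by the true label. For $j=k$, condition on all random choices except the digit $d_{k,v_k}$. This fixes $\mathcal R_k$ and its early steps. The base label and the true label of $i$ are each uniform on $N$ consecutive integers, and the two ranges differ by a shift of at most $K^2$. Their total variation distance is at most $K^2/N=1/K$.

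For $j>k$, condition on all random choices except $o_j$ and the decoy labels of $G_j$. This fixes $\mathcal R_j$ and its early steps. The two labels of $i$ are each uniform on $P$ consecutive integers, with a shift of at most $2N^T$. Their total variation distance is at most $2/N$. Thus the true label of $i\in G_j$ interrupts $\mathcal R_j$ with probability at most $\pi_k+1/K$ if $j=k$, and at most $\pi_j+2/N$ if $j>k$.

Suppose that, for all $j\ge k$, no member of $G_j$ broadcasts early in the base run and no true label of a member of $G_j$ interrupts $\mathcal R_j$. Then every $\mathcal R_j$ agrees with the base run at all early steps, so none of these true labels interrupts the base run. By induction on the step, the true run agrees with the base run at all early steps, and stage $k$ is not bad. Since $|G_k|=3$ and $|G_j|=3W$ for $j>k$, a union bound and~\eqref{eq:pi} show that stage $k$ is bad with probability at most
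\[
\frac4{64}+\frac3K+T\Big((3W+1)\frac{T^2}{K}+\frac{6W}{N}\Big)\le\frac1{16}+\frac{196}{6400}+\frac4K\le\frac18 .\qedhere
\]
\end{proof}

We can now prove our first main result.

\begin{theorem}\ttl{Quadratic lower bound}\label{th:lower}
For every positive multiple $m$ of $68$, there are $n\le m^6$, rational $A\in\reals^{m\times n}$ and $b\in\reals^m$, and a distribution on integer cost vectors, all with entries of $O(m\log m)$ bits, such that the following holds. The program~\eqref{eq:lp} always has a solution, and every protocol, even one designed for this $A$ and $b$, satisfies
\[
\Prob\big(\text{it solves~\eqref{eq:lp} with at most $m^2/10^4$ broadcasts}\big)\le\tfrac14 .
\]
In particular, a protocol that solves each of these programs with probability at least $1/2$ makes $\Omega(m^2)$ broadcasts in expectation on one of them.
\end{theorem}
\begin{proof}
Take the family above with $T=m/68$, so that $m^2/10^4\le T^2/2$. It suffices to treat a fixed seed. We modify the protocol so that the target announces itself. First map the finite waiting times increasingly into $[0,1)$. Then give waiting time $1$ to every agent of type (b) in stage $T$ whose original waiting time is infinite and whose output on the current transcript is $1$. The modified run agrees with the original one until the latter ends. If the original protocol solves~\eqref{eq:lp} with at most $T^2/2$ broadcasts, then by Lemma~\ref{lem:hard} the target broadcasts in the modified run at some step $t_*\le\bar t$.

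Suppose that this happens. Let $k_1<\dots<k_r$ be the stages that are not bad in the modified run, and let $t_a$ be the first step at which the live cluster of stage $k_a$ broadcasts. The step $t_*$ is not $k_a$-early, so $t_a$ exists and $t_a+T\le t_*$. For $a<r$, the step $t_{a+1}\le\bar t$ is not $k_a$-early either, so $t_a+T\le t_{a+1}$. Hence $1+rT\le\bar t$, which gives $r\le T/2$. At least $T/2$ stages are therefore bad. By Proposition~\ref{prop:stage} and Markov's inequality, this has probability at most $1/4$.
\end{proof}

\subsection{A matching protocol}
The next result adapts Clarkson's reweighting argument~\cite{Cl} to our model. We include it to show that Theorem~\ref{th:lower} is nearly sharp.

\begin{proposition}\ttl{Quadratic upper bound}\label{prop:clarkson}
There is a protocol that solves every program~\eqref{eq:lp} that has a solution, with $O(m^2\log^2n)$ broadcasts in expectation.
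\end{proposition}
\begin{proof}
Each agent starts with weight $\mu_i=1/n$. Let $\nu=\lceil\log_2n\rceil+1$, and repeat the following $m\nu$ times. All agents solve the program restricted to the set $S$ of those that have broadcast. If it is feasible, let $z$ solve its dual and put $\kappa=1$. Otherwise, choose $z$ with $A_S^\top z\le0$ and $b^\top z>0$, and put $\kappa=0$. Each agent in $H=\{i: a_i^\top z>\kappa c_i\}$ broadcasts independently with probability $\min\{1,\mu_i\}$ and then doubles $\mu_i$. The output is a solution of the final restricted program.

Fix a solution $x_*$ with at most $m$ nonzero entries. As long as $S$ supports no solution, we have $b^\top z>\kappa c^\top x_*$, so $H$ meets the support of $x_*$. The set $H$ is disjoint from $S$, and an agent that has been in $H$ a total of $\nu$ times has broadcast. Hence the final set $S$ supports a solution.

By Sauer's lemma~\cite{Sa}, homogeneous halfspaces of $\reals^{m+1}$ cut at most $(n+1)^{m+1}$ distinct subsets from $n$ points, so there are at most that many possible sets $H$. For a fixed set $H$, let $\Lambda(H)$ be the sum of the broadcast probabilities used so far by its members. Since $(1-p)e^p\le1$, the process equal to $e^{\Lambda(H)}$ while $H\cap S=\emptyset$, and to $0$ afterwards, is a supermartingale. Summing over all possible sets and using Jensen's inequality, the current set $H$ satisfies $\Ex\Lambda(H)\le(m+1)\ln(n+1)$. The weight of a silent agent is $1/n$ plus the sum of its earlier probabilities. Each iteration thus produces at most $1+(m+1)\ln(n+1)$ broadcasts in expectation.
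\end{proof}

\section{A central path with sparse weights}\label{sec:path}

We now prepare a protocol with nearly linear complexity. In this section and the next, we consider the normalized program
\begin{equation}\label{eq:nlp}
\min\ c^\top x\qquad\text{s.t.}\quad Ax=b,\quad\one^\top x=1,\quad x\ge0,
\end{equation}
under the standing assumption
\[
\textbf{SA:}\qquad \eqref{eq:nlp}\text{ is feasible},\qquad \|a_i\|_\infty\le1\ \text{ and }\ |c_i|\le1\ \text{ for all }i\in[n].
\]
Rescaling and adding a zero column bring~\eqref{eq:lp} to this form when a bound on the size of a solution is known. The scale of the costs can be found with one broadcast, by using the waiting time $1/|c_i|$. The same holds for the columns.

\subsection{The augmented program and its barrier}
Fix $\varepsilon\in(0,1/2]$ and set
\[
d=m+1,\qquad M=\frac{24m}{\varepsilon},\qquad L=3+\ln n,\qquad\lambda=\ln\frac n\varepsilon .
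\]
We add a set $B_0$ of $d$ \emph{virtual agents}, whose data are public, and call the agents in $[n]$ \emph{real}. Each virtual agent has cost $M$. Their columns are $-\one$ and $-\one+2me_j$ for $j\in[m]$, which are the vertices of a simplex containing $[-1,1]^m$. Let $I=[n]\cup B_0$ and $\hat a_i=(a_i,1)\in\reals^d$.

The seed provides the following independent random variables. The vector $u$ is uniform on $[-1,1]^m$. For each real agent, $\eta_i=\min\{1,E_i/L\}$, where $E_i$ is exponential with mean one. For virtual agents we put $\eta_i=3$. With $g=\big(b+(u-b)/M,\,1\big)$, the \emph{augmented program} is
\begin{equation}\label{eq:aug}
p_*=\min\Big\{\sum_{i\in I}c_iy_i:\ \sum_{i\in I}y_i\hat a_i=g,\ y\ge0\Big\}.
\end{equation}
Almost surely, $g$ is not in the span of fewer than $d$ of the vectors $\hat a_i$, and we assume this from now on. Then every feasible basis $B$ of~\eqref{eq:aug}, including $B_0$, has $\hat A_B^{-1}g>0$.

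Consider pairs $\xi=(z,Q)$ with $z\in\reals^d$ and $Q$ positive definite. One may view $\xi$ as an ellipsoid with center $z$. Define
\[
s_i=c_i-\hat a_i^\top z,\qquad \ell_i=\eta_i+\ln\frac{\|\hat a_i\|_Q}{s_i},\qquad w_i=\psi'(\ell_i).
\]
For $J\subseteq I$ and $\gamma>0$, on the domain where $s_i>0$ for all $i\in J$, let
\[
F_{J,\gamma}(\xi)=\gamma\,g^\top z+\frac12\ln\det Q-\sum_{i\in J}\psi(\ell_i).
\]
An agent with $\ell_i\le0$ has weight $w_i=0$, and it affects neither the value nor the gradient of $F_{J,\gamma}$. In terms of the unit vectors $v_i=Q^{1/2}\hat a_i/\|\hat a_i\|_Q$, the point $\xi$ is stationary if and only if
\begin{equation}\label{eq:stat}
\sum_{i\in J}\frac{w_i}{s_i}\,\hat a_i=\gamma g,\qquad \sum_{i\in J}w_iv_iv_i^\top=I_d .
\end{equation}
The second condition implies $0\le w_i\le1$ and $\sum_{i\in J}w_i=d$.

The next result shows that a stationary point is a global maximizer, and that every near-maximizer is close to it. Its determinant inequality is familiar from the theory of John's ellipsoid~\cite{Ba}. Primes on $s_i$, $\ell_i$, and $w_i$ indicate evaluation at $\xi'$.

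\begin{lemma}\ttl{Stability of stationary points}\label{lem:stab}
Let $\xi$ be stationary for $F=F_{J,\gamma}$, let $\xi'=(z',Q')$ be in the domain of $F$, and put $G=F(\xi)-F(\xi')$. Let $\chi_1,\dots,\chi_d$ be the eigenvalues of $H=Q^{-1/2}Q'Q^{-1/2}$. Then:
\begin{enumerate}
\item[\textup{(i)}] $G\ge\sum_{i\in J}w_i\,\omega(s_i'/s_i)+\sum_{i\in J}D(\ell_i',\ell_i)\ge0$;
\item[\textup{(ii)}] $G\ge\omega\big(1+e^{-3}\|z'-z\|_{Q^{-1}}\big)$ and $G\ge2\sum_j\omega(\chi_j^{1/4})$;
\item[\textup{(iii)}] if $G\le1$, then every nonzero $a\in\reals^d$ satisfies
\[
|a^\top(z'-z)|\le57\sqrt G\,\|a\|_Q,\qquad\Big|\ln\frac{\|a\|_{Q'}}{\|a\|_Q}\Big|\le3\sqrt G .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All sums over $i$ range over $J$. Let $\alpha_i=\|\hat a_i\|_{Q'}/\|\hat a_i\|_Q=(v_i^\top Hv_i)^{1/2}$, so that $\ell_i'-\ell_i=\ln\alpha_i-\ln(s_i'/s_i)$. By~\eqref{eq:stat}, $\gamma g^\top(z-z')=\sum_iw_i(s_i'/s_i-1)$. Substituting these identities and the definition of $D$ gives
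\begin{equation}\label{eq:gap}
G=\sum_iw_i\,\omega(s_i'/s_i)+\sum_iD(\ell_i',\ell_i)+\Gamma,\qquad\Gamma=\sum_iw_i\ln\alpha_i-\frac12\ln\det H .
\end{equation}
Jensen's inequality and~\eqref{eq:stat} give $\sum_iw_i\ln(v_i^\top Hv_i)\ge\sum_iw_iv_i^\top(\ln H)v_i=\ln\det H$. Thus $\Gamma\ge0$, which proves (i).

For (ii), let $r=e^{-3}Q^{-1/2}(z'-z)$ and $\rho=\|r\|_2$. We may assume $\rho>0$ for the first bound. If $w_i>0$, then $\|\hat a_i\|_Q/s_i\ge e^{-\eta_i}\ge e^{-3}$, and so $|s_i'/s_i-1|\ge|v_i^\top r|$. Since $|v_i^\top r|\le\rho$, Lemma~\ref{lem:scalar}(i) yields
\[
G\ge\sum_iw_i\,\omega(1+|v_i^\top r|)\ge\frac{\omega(1+\rho)}{\rho^2}\sum_iw_i(v_i^\top r)^2=\omega(1+\rho).
\]
For the second bound, Jensen's inequality gives $v_i^\top H^{1/4}v_i\le\sqrt{\alpha_i}$. Therefore
\[
2\sum_j\omega(\chi_j^{1/4})=2\tr H^{1/4}-2d-\frac12\ln\det H\le2\sum_iw_i\,\omega(\sqrt{\alpha_i})+\Gamma .
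\]
Because $\alpha_i=(s_i'/s_i)\,e^{\ell_i'-\ell_i}$, parts (ii) and (iii) of Lemma~\ref{lem:scalar} give
$2w_i\omega(\sqrt{\alpha_i})\le w_i\omega(s_i'/s_i)+D(\ell_i',\ell_i)$. The bound now follows from~\eqref{eq:gap}.

For (iii), let $G\le1$. From $\rho^2/(2+2\rho)\le G$ we obtain $\rho\le3$, and then $\rho\le\sqrt{8G}$. The first bound follows because $e^3\sqrt8<57$. Each number $t=\frac14|\ln\chi_j|$ satisfies $2t^2/(2+t)\le G$ by Lemma~\ref{lem:scalar}(ii). Hence $t\le2$, and then $t\le\sqrt{2G}$. Thus $\frac12|\ln\chi_j|\le3\sqrt G$ for all $j$, which gives the second bound.
\end{proof}

We follow the maximizer along the parameter values
\[
\gamma_k=\frac{(1+\Delta)^k}{4M},\qquad\Delta=\frac1{150L\sqrt d},\qquad k=0,1,2,\dots
\]
The next result shows that this path exists, and that its first point depends only on public data.

\begin{lemma}\ttl{Existence and initialization}\label{lem:exist}
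If $B_0\subseteq J\subseteq I$, then $F_{J,\gamma}$ has a unique stationary point, and this point maximizes it. The maximizers of $F_{B_0,\gamma_0}$ and $F_{I,\gamma_0}$ coincide, and at this point $\ell_i<0$ for every real agent.
\end{lemma}
\begin{proof}
Let $B$ be a feasible basis of~\eqref{eq:aug}, and let $y=\hat A_B^{-1}g$. Define $\xi$ by
\begin{equation}\label{eq:basis}
s_i=\frac1{\gamma y_i}\quad(i\in B),\qquad \hat A_B^\top Q\hat A_B=\operatorname{diag}\big(4e^{-2\eta_i}s_i^2\big)_{i\in B}.
\end{equation}
Then $\ell_i=\ln2$ and $w_i=1$ for $i\in B$, and~\eqref{eq:stat} holds with $J=B$. By Lemma~\ref{lem:stab}, this point maximizes $F_{B,\gamma}$. Evaluating it gives
\begin{equation}\label{eq:value}
\max F_{B,\gamma}=\gamma c_B^\top y-d\ln\gamma-\ln\Big(|\det\hat A_B|\prod_{i\in B}y_i\Big)-(2-2\ln2)d-\sum_{i\in B}\eta_i .
\end{equation}

The domain of $F_{J,\gamma}$ is nonempty, since it contains the pairs with $z=(0,\dots,0,-2)$. We have $F_{J,\gamma}\le F_{B_0,\gamma}$. By Lemma~\ref{lem:stab}(ii), applied to $F_{B_0,\gamma}$, the quantities $z$, $Q$, and $Q^{-1}$ are bounded on each superlevel set of $F_{J,\gamma}$. The terms $\psi(\ell_i)$ then keep each $s_i$ away from zero, so these sets are compact. A maximizer therefore exists, and it is stationary. Uniqueness follows from Lemma~\ref{lem:stab}.

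Finally, take~\eqref{eq:basis} with $B=B_0$ and $\gamma=\gamma_0$. Since $y_j\le1$, we have $s_j\ge4M$ for $j\in B_0$. For a real agent $i$, write $\hat a_i$ as a convex combination $\sum_{j\in B_0}\mu_j\hat a_j$, and put $\bar s=\sum_j\mu_js_j\ge4M$. Then $s_i=\bar s-(M-c_i)\ge\bar s/2$ and $\|\hat a_i\|_Q\le2e^{-3}\bar s$. Hence $\ell_i\le1+\ln4-3<0$, and the point is also stationary for $F_{I,\gamma_0}$.
\end{proof}

\subsection{A Lyapunov function and its evolution}
Let $\xi^k=(z^k,Q^k)$ be the maximizer of $F_{I,\gamma_k}$. We write $s_i^k$, $\ell_i^k$, and $w_i^k$ for the associated quantities, and define
\[
\Phi_k=F_{I,\gamma_k}(\xi^k)-\gamma_kp_*+d\ln\gamma_k .
\]
We show that every movement of the weights is paid for by an increase of $\Phi_k$. We also bound the total increase over the infinite path, uniformly in the costs.

\begin{proposition}\ttl{Evolution of $\Phi$}\label{prop:Phi}
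\begin{enumerate}
\item[\textup{(i)}] For all $k\le l$, we have $\|w^l-w^k\|_2^2\le4(\Phi_l-\Phi_k)$.
\item[\textup{(ii)}] There are a random variable $V$ and an absolute constant $C$ such that $\Phi_0\le\Phi_k<\Phi_0+V$ for all $k$, and $\Prob(V>Cm\lambda+t)\le e^{-t/2}$ for all $t\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $z_*$ solve the dual of~\eqref{eq:aug}, and put $r=\gamma_k/\gamma_l\le1$. Contract $\xi^k$ towards $z_*$ by setting $\tilde\xi=(z_*+r(z^k-z_*),\,r^2Q^k)$. Feasibility of $z_*$ gives $\tilde s_i\ge rs_i^k$, and hence $\tilde\ell_i\le\ell_i^k$. Since $g^\top z_*=p_*$,
\[
F_{I,\gamma_l}(\tilde\xi)-\gamma_lp_*+d\ln\gamma_l=\Phi_k+\sum_{i\in I}\big(\psi(\ell_i^k)-\psi(\tilde\ell_i)\big).
\]
Lemma~\ref{lem:stab}(i), applied at $\xi^l$, now yields
\[
\Phi_l-\Phi_k\ge\sum_{i\in I}\Big(D(\tilde\ell_i,\ell_i^l)+\psi(\ell_i^k)-\psi(\tilde\ell_i)\Big)
=\sum_{i\in I}\Big(D(\ell_i^k,\ell_i^l)+w_i^l(\ell_i^k-\tilde\ell_i)\Big).
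\]
The terms $w_i^l(\ell_i^k-\tilde\ell_i)$ are nonnegative, and Lemma~\ref{lem:scalar}(iv) completes the proof of (i).

(ii) Let $B$ be the first optimal basis of~\eqref{eq:aug} in some fixed order. Put $y=\hat A_B^{-1}g$ and $\Theta=|\det\hat A_B|\prod_{i\in B}y_i$. Since $F_{I,\gamma}\le F_{B,\gamma}$, equation~\eqref{eq:value} gives $\Phi_k\le-\ln\Theta$. For the basis $B_0$, the cost is $M\ge p_*$ and $|\det\hat A_{B_0}|=(2m)^m$. Lemma~\ref{lem:exist} and~\eqref{eq:value} then give $\Phi_0>-4d-m\ln(2m)$. We may therefore take
\[
V=4d+m\ln(2m)-\ln\Theta .
\]
The first $m$ coordinates of $g$ have density at most $(M/2)^m$. For a fixed basis, they are an affine function of $m$ of the barycentric coordinates $y$, with Jacobian $|\det\hat A_B|$. Summing over all bases and integrating over the simplex,
\[
\Ex\,\Theta^{-1/2}\le\Big(\frac M2\Big)^m\sum_B|\det\hat A_B|^{1/2}\int\prod_{i\in B}y_i^{-1/2}\,dy .
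\]
There are at most $(n+d)^d$ bases, and $|\det\hat A_B|\le(2m\sqrt d)^d$ by Hadamard's inequality. The Dirichlet integral is half the surface area of the unit sphere in $\reals^d$, which is at most $4^d$. Hence $\ln\Ex\,e^{V/2}=O(m\lambda)$, and Markov's inequality gives the tail bound.
\end{proof}

\section{Algorithm design with a cost-independent number of broadcasts}\label{sec:design}

The path $\xi^k$ is defined by the data of all agents, but it can be computed from those of positive weight. We therefore let each agent broadcast just before its weight can become positive.

\subsection{Trigger design}

\begin{algorithmdefinition}\ttl{Event-triggered path following}\label{algo}
For each round $k=0,1,2,\dots$, let $S_k$ be the set of real agents that broadcast in earlier rounds.
\begin{enumerate}
\item Every agent computes the maximizer $(z,Q)$ of $F_{S_k\cup B_0,\gamma_k}$.
\item A real agent $i\notin S_k$ broadcasts if
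\begin{equation}\label{eq:trigger}
c_i-\hat a_i^\top z\le e^{\eta_i+1/L}\,\|\hat a_i\|_Q .
\end{equation}
\end{enumerate}
The output for a transcript with set of agents $S$ is defined as follows, with a common rule for breaking ties. Let $\bar y$ solve~\eqref{eq:aug} restricted to $S\cup B_0$. Let $\bar x$ consist of its real coordinates, rescaled to sum to one if they are not all zero. If~\eqref{eq:nlp} has a feasible point whose support is contained in that of $\bar x$, output such a point. Otherwise, output $\bar x$.
\end{algorithmdefinition}

This is a protocol in the sense of Definition~\ref{def:protocol}. The waiting time of an agent is the number of rounds until~\eqref{eq:trigger} would hold if nobody else were to broadcast. If rounds are equally spaced in time, distinct broadcast instants are separated by a uniform dwell time. Each agent broadcasts at most once, so the output is constant after a finite time. The next result shows that no agent broadcasts too late.

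\begin{proposition}\ttl{No missed activation}\label{prop:track}
For every $k$ and every real agent $i\notin S_k$, we have $\ell_i^k<0$. The point computed in round $k$ is $\xi^k$, and such an agent broadcasts in round $k$ if and only if $\ell_i^k\ge-1/L$.
\end{proposition}
\begin{proof}
If the first claim holds for $k$, then $\xi^k$ is stationary for $F_{S_k\cup B_0,\gamma_k}$. The other two claims for $k$ then follow from Lemma~\ref{lem:exist}. The same lemma gives the first claim for $k=0$. It remains to show that $\ell_i^k<-1/L$ implies $\ell_i^{k+1}<0$.

Let $G=F_{I,\gamma_k}(\xi^k)-F_{I,\gamma_k}(\xi^{k+1})$ and $\rho=\frac1d\sum_{j\in I}w_j^ks_j^{k+1}/s_j^k$. Optimality of $\xi^{k+1}$ and~\eqref{eq:stat} give
\[
0\le G\le\Delta\gamma_k\,g^\top(z^{k+1}-z^k)=\Delta d(1-\rho).
\]
In particular $\rho\le1$. Lemma~\ref{lem:stab}(i) and convexity of $\omega$ give $G\ge d\,\omega(\rho)\ge d(1-\rho)^2/2$. Hence $1-\rho\le2\Delta$, and $G\le2d\Delta^2\le(100L)^{-2}$.

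If $\ell_i^k<-1/L$, then $\|\hat a_i\|_{Q^k}\le s_i^k$. By Lemma~\ref{lem:stab}(iii) and $L\ge3$,
\[
\ell_i^{k+1}-\ell_i^k\le\frac{0.03}L-\ln\Big(1-\frac{0.57}L\Big)<\frac1L .\qedhere
\]
\end{proof}

\subsection{Broadcast count and exactness}
Put $\beta=1/(4000L)$. We call a real agent \emph{heavy} if $w_i^k\ge\beta$ for some $k$. We first bound the number of heavy agents, using dyadic chaining as in the Rademacher--Menshov inequality. We then show that an agent is not much more likely to broadcast than to be heavy.

\begin{lemma}\ttl{Few agents are heavy}\label{lem:heavy}
Let $\nu=\max\{1,\lceil\log_2(16V/\beta^2)\rceil\}$. There are at most $16V\nu^2/\beta^2$ heavy agents.
\end{lemma}
\begin{proof}
For each level $j=0,\dots,\nu$, divide $[\Phi_0,\Phi_0+V)$ into $2^j$ equal half-open intervals. If an interval contains some $\Phi_k$, call the smallest such $k$ its representative. An interval of level $j<\nu$ has at most one half whose representative differs from its own. In that case, call the two representatives a \emph{link}. By Proposition~\ref{prop:Phi}(i), such a link $(k,l)$ has $\|w^l-w^k\|_2^2\le4V2^{-j}$. The sum of these squared norms over all links is thus at most $4V\nu$.

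Suppose that $w_i^k\ge\beta$ for a real agent $i$. Let $l$ represent the interval of level $\nu$ that contains $\Phi_k$. Then $\|w^k-w^l\|_2^2\le4V2^{-\nu}\le\beta^2/4$, so $w_i^l\ge\beta/2$. The index $l$ is joined to $0$ by at most $\nu$ links, and $w_i^0=0$. By the Cauchy--Schwarz inequality, coordinate $i$ contributes at least $\beta^2/(4\nu)$ to the sum over links. The bound follows.
\end{proof}

\begin{lemma}\ttl{A small shift makes a broadcasting agent heavy}\label{lem:shift}
Suppose that agent $i$ broadcasts and $\eta_i<1-2/L$. If $\eta_i$ is increased by $2/L$, with $u$ and all other $\eta_j$ unchanged, then agent $i$ is heavy on the resulting path.
\end{lemma}
\begin{proof}
Let $i$ broadcast in round $k$, and write $\xi=\xi^k$. By Proposition~\ref{prop:track}, $\ell_i^k\in[-1/L,0)$. Hence $\|\hat a_i\|_Q\le s_i$, and $\xi$ is stationary for $F^-=F_{I\setminus\{i\},\gamma_k}$.

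Let $F^+$ be the function $F_{I,\gamma_k}$ after the shift. Let $\xi'$ be its maximizer, with associated values $\ell_i'$ and $w_i'$. After the shift, the value of $\ell_i$ at $\xi$ is $\delta=\ell_i^k+2/L\in[1/L,2/L)$. Put $G=F^-(\xi)-F^-(\xi')\ge0$. Lemma~\ref{lem:stab}(i), applied to $F^+$ at $\xi'$, gives
\[
-G-\psi(\ell_i')+\psi(\delta)=F^+(\xi')-F^+(\xi)\ge D(\delta,\ell_i').
\]
This says that $G\le w_i'(\delta-\ell_i')$. Since $w_i'\ell_i'\ge0$, it follows that $G\le w_i'\delta\le1$. Lemma~\ref{lem:stab}(iii), applied to $F^-$ at $\xi$, now gives
\[
\delta-\ell_i'=\ln\frac{\|\hat a_i\|_Q}{\|\hat a_i\|_{Q'}}+\ln\frac{s_i'}{s_i}\le60\sqrt G\le60\sqrt{w_i'\delta}.
\]
Because $\ell_i'\le w_i'$, we obtain $\delta\le w_i'+60\sqrt{w_i'\delta}$. Hence $w_i'\ge\delta/61^2\ge\beta$.
\end{proof}

To state our second main result, define the \emph{margin} $\mar(A,b)$ as the smallest nonzero $\infty$-norm distance from $b$ to a set $\co\{a_i:i\in U\}$, with $\emptyset\ne U\subseteq[n]$. It is infinite if all these distances vanish. The margin is positive and does not involve the costs.

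\begin{theorem}\ttl{Nearly linear broadcast complexity}\label{th:upper}
Let~\eqref{eq:nlp} satisfy \textup{\textbf{SA}}, let $\varepsilon\in(0,1/2]$, and put $\lambda=\ln(n/\varepsilon)$. Algorithm~\ref{algo} has the following properties.
\begin{enumerate}
\item[\textup{(i)}] The expected number of broadcasts over all rounds is $O\big(m\lambda\log^4(n\lambda)\big)$.
\item[\textup{(ii)}] Almost surely, the final output is an exact solution of~\eqref{eq:nlp} with the same $A$ and $c$, and with $b$ replaced by some $\tilde b$ satisfying $\|\tilde b-b\|_\infty<\varepsilon$.
\item[\textup{(iii)}] If $\varepsilon\le\mar(A,b)$, then almost surely the final output solves~\eqref{eq:nlp} itself.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) On $[0,1)$, the variable $\eta_i$ has density $Le^{-Lt}$. A shift by $2/L$ changes this density by the factor $e^{-2}$. Moreover, $\Prob(\eta_i\ge1-2/L)=e^{2-L}\le1/n$. Conditioning on the other random variables and using Lemma~\ref{lem:shift},
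\[
\Prob(i\text{ broadcasts})\le\frac1n+e^2\,\Prob(i\text{ is heavy}).
\]
By Lemma~\ref{lem:heavy}, the expected number of broadcasts is at most $1+16e^2\beta^{-2}\,\Ex[V\nu^2]$. The tail bound in Proposition~\ref{prop:Phi}(ii) gives $\Ex[V\nu^2]=O(m\lambda\log^2(m\lambda L))$. Since $\beta^{-2}=O(\log^2n)$ and $m<n$, claim (i) follows.

(ii) Let $S$ be the final set of agents in the transcript, and put $y_i^k=w_i^k/(\gamma_ks_i^k)$. By Proposition~\ref{prop:track}, $y^k$ is supported on $S\cup B_0$. By~\eqref{eq:stat}, it is feasible for~\eqref{eq:aug}. Its duality gap against the feasible point $z^k$ is $\sum_iy_i^ks_i^k=d/\gamma_k$, which tends to zero. The restricted program therefore has optimal value $p_*$, and $\bar y$ solves~\eqref{eq:aug}.

Let $\sigma=\sum_{j\in B_0}\bar y_j$. Combine a feasible point of~\eqref{eq:nlp}, with coefficient $1-1/M$, and a representation of $u$ by virtual columns, with coefficient $1/M$. This shows that $p_*\le2$. On the other hand, $p_*\ge-1+M\sigma$, and so $\sigma\le3/M$. Put $\tilde b=A\bar x$. Since $\|a_j-b\|_\infty\le2m$ for $j\in B_0$,
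\[
(1-\sigma)\|\tilde b-b\|_\infty=\Big\|\frac{u-b}M-\sum_{j\in B_0}\bar y_j(a_j-b)\Big\|_\infty\le\frac{2+6m}{M}\le\frac\varepsilon3 .
\]
Hence $\|\tilde b-b\|_\infty<\varepsilon$.

Let $U$ be the support of $\bar x$, and let $z_*$ solve the dual of~\eqref{eq:aug}. Then $z_*$ is feasible for the dual of~\eqref{eq:nlp}, and its constraints indexed by $U$ are tight. By complementary slackness, every point $x$ of the unit simplex supported on $U$ solves~\eqref{eq:nlp} with right-hand side $Ax$. This applies to both possible outputs.

(iii) The distance from $b$ to $\co\{a_i:i\in U\}$ is less than $\varepsilon\le\mar(A,b)$, so it is zero. The output is then feasible for~\eqref{eq:nlp} and supported on $U$, and hence optimal.
\end{proof}

\begin{remark}\ttl{Some dependence on the constraints is necessary}
For each $m$, the family in Theorem~\ref{th:lower} is finite. Adding a zero column and applying one common rescaling puts all its members in the form~\eqref{eq:nlp}, with \textbf{SA} satisfied. Every solution of a normalized program then gives a solution of the original one. Thus no protocol solves all normalized programs exactly with $m\log^{O(1)}n$ expected broadcasts.
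\end{remark}

\section{Assignment and network flow}\label{sec:assign}

Here we apply Theorem~\ref{th:upper} to totally unimodular matrices, that is, matrices whose square submatrices all have determinant $0$ or $\pm1$. This class covers transportation, transshipment, shortest paths with negative lengths, and the assignment problem that serves as the example in~\cite{RC}.

\begin{corollary}\ttl{Totally unimodular programs with real costs}\label{cor:TU}
Let $A$ be totally unimodular, let $b$ be an integer vector, and put $\lambda=\ln(n(\|b\|_1+2))$. There is a protocol that, for every $c\in\reals^n$ such that~\eqref{eq:lp} has a solution, solves~\eqref{eq:lp} almost surely with $O(m\lambda\log^4(n\lambda))$ broadcasts in expectation. For the $N\times N$ assignment problem, the bound is $O(N\log^5N)$.
\end{corollary}
\begin{proof}
Use one broadcast to scale the costs into $[-1,1]$. Put $R=m(\|b\|_1+2)$ and $\varepsilon=1/(mR)$. Add a public zero column with zero cost, and run Algorithm~\ref{algo} with right-hand side $b/R$. After the added coordinate is dropped, its output $x$ minimizes the cost subject to $Ax=\tilde b$, $\one^\top x\le1$, and $x\ge0$, where $\|\tilde b-b/R\|_\infty<\varepsilon$. Let $U$ be the support of $x$. All agents in $U$ have broadcast.

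The program~\eqref{eq:lp} with right-hand side $\tilde b$ is feasible and dual feasible, so it has an optimal vertex. By total unimodularity, the $1$-norm of this vertex is at most $m\|\tilde b\|_1\le(m\|b\|_1+m)/R\le1$. Hence $x$ remains optimal without the constraint $\one^\top x\le1$. Some dual feasible point of~\eqref{eq:lp} is therefore tight on $U$, and it suffices to show that $b$ lies in the cone generated by the columns of $A_U$.

Suppose that it does not. The polytope $\{z:A_U^\top z\le0,\ \|z\|_\infty\le1\}$ has integer vertices, and by Farkas' lemma one of them satisfies $b^\top z\ge1$. Then $1/R\le z^\top(b/R-\tilde b)<m\varepsilon=1/R$, a contradiction. Thus the agents obtain a solution by solving~\eqref{eq:lp} restricted to $U$. For assignment, $m=2N$, $n=N^2$, and $b=\one$.
\end{proof}

\begin{remark}\ttl{Optimality for assignment}
A protocol that is almost surely correct needs $\Omega(N)$ broadcasts in expectation. Place $\lfloor N/2\rfloor$ blocks $\left(\begin{smallmatrix}s&t\\0&0\end{smallmatrix}\right)$ on the diagonal of the cost matrix, with all the entries $s,t$ independent and uniform on $(0,1)$. If $N$ is odd, complete the diagonal with a zero. Give all remaining entries cost $1$. The optimal assignment stays within the blocks and selects the smaller of $s$ and $t$ in each.

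Fix the seed and the costs outside one block. The pairs $(s,t)$ for which that block stays silent form a product set, on which the transcript is constant. On this set, the outputs of the two agents in the first row depend only on $s$ and only on $t$, respectively. They sum to one, so both are almost everywhere constant. The sign of $s-t$ is then almost everywhere constant on the product set, whose measure is therefore at most $1/4$. Each block thus broadcasts with probability at least $3/4$.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}

When each agent holds one column, the worst-case number of agents that must transmit to solve a linear program exactly is $m^2$, up to a factor $\log^2n$. No choice of trigger, message, or timing avoids the lower bound. For normalized programs, the count becomes nearly linear in $m$ once the right-hand side may be changed by an inverse polynomial amount, and the costs then play no role in the bound. For assignment, no change is needed.

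Several questions remain open. We do not know the sharp dependence on the margin between the two regimes, nor the complexity of totally unimodular programs when both the costs and the right-hand side are real. It would be useful to have a deterministic version of Algorithm~\ref{algo}, and to bound its local computation in finite precision. Finally, our lower bound relies on no agent seeing two labels of the same cluster, so the case of two parties that each hold many columns needs a different argument.

\appendix
\section{Scalar inequalities}

The following facts are used in Sections~\ref{sec:path} and~\ref{sec:design}.

\begin{lemma}\ttl{Properties of $\omega$ and $D$}\label{lem:scalar}
\begin{enumerate}
\item[\textup{(i)}] For $-1<t\le0$, we have $\omega(1+t)\ge t^2/2\ge\omega(1+|t|)$. For $t>0$, the function $\omega(1+t)$ is increasing, while $\omega(1+t)/t^2$ is decreasing and at least $1/(2+2t)$.
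\item[\textup{(ii)}] $\omega(e^t)\ge t^2/(2+|t|)$ for all $t$, and $2\omega(\sqrt{st})\le\omega(s)+\omega(t)$ for all $s,t>0$.
\item[\textup{(iii)}] $D(\ell_1,\ell_0)\ge\psi'(\ell_0)\,\omega(e^{\ell_1-\ell_0})$.
\item[\textup{(iv)}] If $\psi'(\ell_0)\le1$ and $\psi'(\ell_1)\le1$, then $D(\ell_1,\ell_0)\ge\frac14\big(\psi'(\ell_1)-\psi'(\ell_0)\big)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\omega'(t)=1-1/t$ and $\omega(1+t)=t^2\int_0^1r(1+rt)^{-1}dr$. The first inequality in (ii) follows from $e^t\ge1+t+t^2/2$ and $e^{-t}\ge(2-t)/(2+t)$, both valid for $t\ge0$. The second follows from $2\sqrt{st}\le s+t$.

For the last two parts, write $D(\ell_1,\ell_0)=\int_{\ell_0}^{\ell_1}(\psi'(t)-\psi'(\ell_0))\,dt$. The function $e^{-t}\psi'(t)$ is nondecreasing. Hence $\psi'(t)\ge\psi'(\ell_0)e^{t-\ell_0}$ for $t\ge\ell_0$, and the reverse inequality holds for $t\le\ell_0$. Integrating gives (iii). Under the hypothesis of (iv), we have $0\le\psi''\le2$ almost everywhere between $\ell_0$ and $\ell_1$. Multiplying the integrand by $\psi''/2$ and integrating gives (iv).
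\end{proof}

\end{document}
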